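\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{Tight Bounds for Reward-Affine Transformations\\ of 2-TBSGs into Two-Action Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jia, Wen and Ye transform any discounted 2-player turn-based stochastic game (2-TBSG) with $l$ states, $m$ actions and horizon $H=1/(1-\gamma)$ into a game with two actions per state and horizon $\mathcal{O}(H\log m)$. We study how far this can be improved by transformations that preserve the values, choose the transitions independently of the rewards, and map the rewards affinely. For fixed $\varepsilon\in(0,1)$, large $m$ and $2\le H\le m^{1-\varepsilon}$, we construct a deterministic game on which every such transformation needs horizon $\Omega(\varepsilon H\log m)$, unless it stretches the rewards by more than $2^{m^{\varepsilon/3}}$. The new game may be stochastic and arbitrarily large. Under the same conditions, polynomially many actions per state still require horizon $\Omega(\varepsilon H)$. The proof rests on a regularity theorem for the slopes of value functions that does not depend on the number of states. Moreover, we show that the least number of states of such a two-action game is exactly $m-l$ whenever every original state has at least two actions.
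\end{abstract}

\section{Introduction}

The 2-player turn-based stochastic game (2-TBSG) \cite{shapley} extends the Markov decision process (MDP) by giving some of the states to an opponent, who minimizes the discounted total reward that the first player maximizes. The cost of solving such a game is usually measured by the number of states $l$, the number of actions $m$, and the horizon $H=1/(1-\gamma)$, where $\gamma$ is the discount factor.

For MDPs, the simplex method and policy iteration stop after a number of iterations polynomial in $l$, $m$ and $H$ \cite{ye2011,scherrer}. For 2-TBSGs, the same holds for strategy iteration \cite{hmz} and for the two simplex variants of Jia, Wen and Ye \cite{jwy}. On deterministic MDPs the bound for the simplex method can be freed from $H$ \cite{postye}. On deterministic games it cannot: exponential lower bounds are given in \cite{mei} for the first variant and in \cite{qiaoyao} for both.

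This paper concerns the other result of \cite{jwy}, a transformation of any 2-TBSG into one with exactly two actions per state. It replaces each state by a binary tree, and it uses $\mathcal{O}(m+l\log m)$ states and the discount factor $\gamma^{1/\lceil\log m\rceil}$. Its purpose is to give access to methods designed for two actions, such as the linear complementarity formulation of \cite{js} and the interior point method of \cite{ye2005}. A similar construction is used in reinforcement learning \cite{mh}. The price is a horizon of order $H\log m$. To our knowledge, no lower bound on this price was known.

Some restriction is needed before asking for a lower bound, since a transformation could otherwise solve the game and write the answer into the rewards. We keep three features of the construction in \cite{jwy}: the values are preserved, the new transitions do not depend on the rewards, and the new rewards are affine functions of the old ones. We call such a transformation a \emph{simulation}, and we call the factor by which it stretches the rewards its \emph{distortion}. A simulation need not be local, monotone, efficiently computable or of polynomial size.

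Our main result (Theorem~\ref{thm:main}) is that the horizon $H\log m$ is optimal up to a constant factor. For fixed $\varepsilon\in(0,1)$, large $m$ and $2\le H\le m^{1-\varepsilon}$, there is a deterministic game such that every simulation with at most $\kappa$ actions per state and distortion at most $2^{m^{\varepsilon/3}}$ has horizon
\[
\Omega\left(\varepsilon\,\frac{H\log m}{\log\kappa}\right).
\]
The case $\kappa=2$ matches \cite{jwy}. The case $\kappa=m^{\mathcal{O}(1)}$ shows that, within this distortion, no number of additional states shortens the horizon by more than a constant factor.

One may expect this to follow by counting, since $T$ choices among $k$ actions carry $T\log k$ bits. Random transitions defeat that argument, because they let a game make many choices in parallel. In fact, every deterministic MDP has a two-action simulation with horizon $\log m$ and distortion $Hm^{\mathcal{O}(1)}$ (Proposition~\ref{prop:limits}). We instead prove a regularity theorem (Theorem~\ref{thm:reg}). If the rewards of a two-action game with horizon $H'$ move along a line, then the average oscillation of the slope of its value, over the $n$-th level of a thin Cantor set, decays like $2^{-\Omega(n/H')}$. A game with $k$ actions per state, on the other hand, can pass $\log k$ levels in two moves.

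Furthermore, we prove two exact results. If every state has at least two actions, then the least number of states of a two-action simulation is $m-l$. If $k$ is a fixed power of two and $\gamma>1/k$ is fixed, then $\gamma^{1/\log k}$ is the least discount factor at which all games with at most $k$ actions per state have two-action simulations of uniformly bounded distortion.

The closest techniques come from neural networks. Our hard game uses the repeated folding of \cite{montufar,telgarsky}, and it carries a function and its negative in a pair of states, as in the translation of ReLU networks into games in \cite{gv}. The lower bound of \cite{telgarsky} counts linear pieces, and so needs bounds on both width and depth. Networks of unbounded width and bounded norm are separated in \cite{parkinson} for depths two and three. The games we have to exclude have unbounded size and may contain cycles. Our regularity theorem is related in spirit to the fact that $f\mapsto|f|$ preserves slightly more than one derivative \cite{bm}, but that result is not used.

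Section~\ref{sec:pre} defines simulations, and Section~\ref{sec:states} determines the number of states they need. The regularity theorem is proved in Section~\ref{sec:reg} and the lower bounds on the horizon in Section~\ref{sec:lower}. Section~\ref{sec:limits} shows that the restrictions in the main result cannot be dropped.

\section{Preliminaries}\label{sec:pre}

In this section we fix the notation, which mostly follows \cite{jwy}. We write $\log$ for the logarithm to base two.

\begin{definition}
A 2-TBSG is a tuple $(\cS,\cA,P,r,\gamma)$. Its $l$ states are split as $\cS=\cS_1\cup\cS_2$ between player~1, who maximizes, and player~2, who minimizes. Its $m$ actions are split into nonempty sets $\cA_s$, $s\in\cS$, and $\cA_1,\cA_2$ collect the actions of the two players. Action $a$ pays $r_a$ and draws the next state from the row $P_a$ of the stochastic matrix $P\in\R^{m\times l}$. The discount factor is $\gamma\in(0,1)$, and the \emph{horizon} is $H=1/(1-\gamma)$. The game is \emph{deterministic} if all entries of $P$ are $0$ or $1$, an \emph{MDP} if $\cS_2=\emptyset$, and a \emph{two-action game} if $|\cA_s|=2$ for all $s$.
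\end{definition}

A strategy $\pi=(\pi_1,\pi_2)$ selects one action at every state, and $P_\pi,r_\pi$ consist of the selected rows. Let $J\in\R^{m\times l}$ have $J_{as}=1$ if $a\in\cA_s$ and $J_{as}=0$ otherwise. The value vector and the modified reward of $\pi$ are
\[
v^\pi=(I-\gamma P_\pi)^{-1}r_\pi,\qquad r^\pi=r-(J-\gamma P)v^\pi .
\]
A strategy is an equilibrium if neither player can improve the value of any state by changing only its own part. The following standard facts \cite{shapley,hmz} are the only results that we quote.

\begin{theorem}\label{thm:basic}
Every 2-TBSG has the following properties.
\begin{enumerate}
\item There is a unique $v\in\R^l$, called the value, such that $v(s)$ is the maximum (for $s\in\cS_1$) or the minimum (for $s\in\cS_2$) of $r_a+\gamma P_av$ over $a\in\cA_s$.
\item An equilibrium exists, every equilibrium $\pi$ has $v^\pi=v$, and $v(s)=\max_{\pi_1}\min_{\pi_2}v^{\pi_1,\pi_2}(s)$.
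\item A strategy $\pi$ is an equilibrium if and only if $r^\pi\le0$ on $\cA_1$ and $r^\pi\ge0$ on $\cA_2$.
\end{enumerate}
\end{theorem}

We next define the transformations to be studied. Keep $(\cS,\cA,P,\gamma)$ fixed, and write $v_r$ for the value under the reward vector $r$.

\begin{definition}\label{def:sim}
A \emph{simulation} of the game consists of states $\cS'\supseteq\cS$ with their owners, actions $\cA'$, a transition matrix $P'$, a discount factor $\delta$, and an affine map $r\mapsto Br+r^0$ from $\R^m$ to $\R^{\cA'}$, such that the value $V_r$ of the 2-TBSG $(\cS',\cA',P',Br+r^0,\delta)$ satisfies
\[
V_r(s)=v_r(s)\qquad\text{for all } s\in\cS,\ r\in\R^m .
\]
Its horizon is $H'=1/(1-\delta)$, and its \emph{distortion} is $D=\max_i\sum_j|B_{ij}|$.
\end{definition}

All these data may depend on $P$ and $\gamma$ in any way. The transformation of \cite{jwy} gives $V_r=c\,v_r$ on $\cS$ with $c\ge\gamma$. After its rewards are divided by $c$, it is a simulation with distortion at most $1/\gamma$. Simulations can be composed, and the distortion of the composition is at most the product of the distortions.

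We will use the inequality
\begin{equation}\label{eq:elem}
1-1/H\ge4^{-1/H}\qquad(H\ge2),
\end{equation}
which follows from the convexity of $y\mapsto4^{-y}$ on $[0,1/2]$.

Our main lower bound uses only one line of reward vectors. A \emph{$D$-family} is a two-action game whose rewards are $\alpha_a+\beta_ax$, where $x\in\R$ is a parameter and $|\beta_a|\le D$. We denote its transition matrix by $P'$, its discount factor by $\delta$, its horizon by $H'$ and its value at state $s$ by $V_s(x)$. We also set
\[
Q_a(x)=\alpha_a+\beta_ax+\delta\sum_{s'}P'(a,s')V_{s'}(x),\qquad \Lambda=DH'.
\]
A point $x$ is \emph{regular} if some strategy is an equilibrium throughout a neighborhood of $x$.

\begin{lemma}\label{lem:family}
In a $D$-family, all but finitely many points are regular. All $V_s$ and $Q_a$ are continuous and piecewise affine, with slopes in $[-\Lambda,\Lambda]$.
\end{lemma}

\begin{proof}
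The value vector of a fixed strategy is affine in $x$. Its slopes lie in $[-\Lambda,\Lambda]$, because $(I-\delta P'_\pi)^{-1}$ is nonnegative with row sums $H'$. By Theorem~\ref{thm:basic}, the parameters at which a fixed strategy is an equilibrium form a closed interval, and these finitely many intervals cover $\R$. Every point other than their endpoints is regular, and the claim for $V_s$ follows. The claim for $Q_a$ follows from $D+\delta\Lambda=\Lambda$.
\end{proof}

\section{Two-Action Simulations with the Fewest States}\label{sec:states}

We first sharpen the construction of \cite{jwy}. That construction pads its trees so that all leaves have the same depth. We let the shallow leaves return to the root with a suitable probability instead, in the manner of the data transformation of \cite{schweitzer}.

\begin{theorem}\label{thm:upper}
Suppose that every state of a 2-TBSG has at most $k$ actions, where $k\ge2$. Let $p=\lceil\log k\rceil$ and $\gamma^{1/p}\le\delta<1$. Then the game has a two-action simulation with discount factor $\delta$, distortion at most $\delta^{1-p}$, and $\sum_s\max\{|\cA_s|-1,1\}$ states. In particular, it has one with horizon at most $2pH$ and distortion at most $2$.
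\end{theorem}

\begin{proof}
Duplicate the action of every state that has only one. For each $s$, take a binary tree with root $s$ and depth at most $p$, whose leaves are the actions of $s$ and whose inner nodes have two children. The inner nodes are the new states, and they belong to the owner of $s$. This gives the stated number of states.

An edge between inner nodes is a deterministic action with reward $0$. For a leaf $a$ of depth $d$, put $\nu=(1-\delta^d)/(1-\gamma)$. Since $\delta^d\ge\gamma$, we have $0<\nu\le1$. The edge into this leaf is an action with reward $\delta^{1-d}\nu r_a$. It moves to $s$ with probability $(1-\nu)/\delta^d$, and according to $P_a$ with probability $\gamma\nu/\delta^d$. These two numbers add up to one. The distortion is at most $\delta^{1-p}$.

Evaluate each tree from the leaves upward, using the original value $v$ at the states reached by the leaf actions. Discounted back to the root, the leaf $a$ is worth
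\[
\nu r_a+(1-\nu)v(s)+\gamma\nu P_av=v(s)+\nu\,\bigl(r_a+\gamma P_av-v(s)\bigr).
\]
Since $\nu>0$ for every leaf, the best of these numbers for the owner of $s$ is $v(s)$. We have thus extended $v$ to a solution of the equations in Theorem~\ref{thm:basic}(1) for the new game.

For the last claim take $\delta=\max\{\gamma,1/2\}^{1/p}$. Then $\delta^{1-p}\le2$, and $1-\delta^p\le p(1-\delta)$ gives $1/(1-\delta)\le p\max\{H,2\}\le2pH$.
\end{proof}

If every state has at least two actions, this construction has $m-l$ states. The next theorem shows that no game admits fewer, at any horizon and any distortion. It uses the familiar invariance of games under potential-based changes of the rewards \cite{ng}.

\begin{theorem}\label{thm:states}
Every two-action simulation of a 2-TBSG with $l$ states and $m$ actions has at least $m-l$ states.
\end{theorem}

\begin{proof}
Let the simulation have $N$ states, and let $J'$ be its analogue of $J$. The matrix $J'-\delta P'\in\R^{2N\times N}$ has rank $N$. Hence the subspace
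\[
K=\{w\in\R^m: Bw\in\operatorname{range}(J'-\delta P')\}
\]
has dimension at least $m-N$. Take $w\in K$ and write $Bw=(J'-\delta P')z'$. Substituting into the equations of Theorem~\ref{thm:basic}(1) shows that $V_{r+tw}=V_r+tz'$. Therefore $v_{r+tw}=v_r+tz$ for all $r$ and $t$, where $z$ is the restriction of $z'$ to $\cS$.

Let $\pi$ be any strategy of the original game. Choose $r$ to be $0$ on the actions of $\pi$, $-1$ on the other actions of player~1, and $1$ on the other actions of player~2. By Theorem~\ref{thm:basic}(3), $\pi$ is an equilibrium for $r+tw$ whenever $|t|$ is small. This gives $z=(I-\gamma P_\pi)^{-1}w_\pi$. Every action belongs to some strategy, so $w=(J-\gamma P)z$. Thus $\dim K\le l$, and $N\ge m-l$.
\end{proof}

\section{Regularity of Value Functions in Two-Action Games}\label{sec:reg}

In this section we show that the value of a $D$-family cannot bend sharply on many intervals of a Cantor set. Fix an integer $n\ge2$ and let $\lambda=2^{-n}\le1/4$. For a word $b\in\{-1,1\}^t$ of length $|b|=t\ge0$, define
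\[
x_b=\sum_{i=1}^tb_i\lambda^i,\qquad I_b=[x_b-2\lambda^{t+1},\,x_b+2\lambda^{t+1}].
\]
The \emph{children} $b+$ and $b-$ are obtained by appending $1$ and $-1$ to $b$. Their intervals are disjoint subsets of $I_b$.

For a continuous piecewise affine function $f$, let $\osc_b(f)$ be its largest slope on $I_b$ minus its smallest slope on $I_b$. The secant slope
\[
\sigma_b(f)=\frac{f(x_{b+})-f(x_{b-})}{2\lambda^{t+1}}
\]
lies between these two slopes, and it is linear in $f$.

\begin{theorem}\label{thm:reg}
Every state $s$ of a $D$-family with horizon $H'$ satisfies
\[
2^{-n}\sum_{|b|=n}\osc_b(V_s)\le5DH'\cdot2^{-n/(80H')}.
\]
\end{theorem}

The idea is to compare the slope of $V_s$ at a point with its secant slopes at coarser scales. Both obey almost the same linear recursion along an optimal play, so their difference shrinks by the factor $\delta$ at every move. The recursion fails only at the following scales.

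\begin{definition}
Let $a,a'$ be the actions of $s$, and let $\Delta_s=Q_a-Q_{a'}$. A word $b$ is \emph{live} for $s$ if $\Delta_s$ has a zero in $I_b$. It is \emph{critical} for $s$ if it is live for $s$ and at least one of its children is not.
\end{definition}

We write $\E^\pi_s$ for the expectation over the play $s_0=s,s_1,s_2,\dots$ generated by a strategy $\pi$. A term containing $\delta^\tau$ is read as zero when $\tau=\infty$.

\begin{lemma}\label{lem:stop}
Let $x$ be an interior point of $I_b$, and let $\pi$ be an equilibrium throughout a neighborhood of $x$. Let $\tau\ge0$ be the first time at which $b$ is critical for the current state. Then for every state $s$,
\[
|V_s'(x)-\sigma_b(V_s)|\le\E^\pi_s\bigl[\delta^\tau\osc_b(V_{s_\tau})\bigr]+2\lambda\Lambda H'.
\]
\end{lemma}

\begin{proof}
Let $t=|b|$ and $e(s)=V_s'(x)-\sigma_b(V_s)$. Suppose that $b$ is not critical for $s$, and let $a=\pi(s)$. We claim that
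\begin{equation}\label{eq:gate}
|\sigma_b(V_s)-\sigma_b(Q_a)|\le2\lambda\Lambda .
\end{equation}
If $b$ is not live, then $\Delta_s$ has a constant nonzero sign on $I_b$. The action $a$ is optimal at $x$, hence on all of $I_b$, and the left side of \eqref{eq:gate} is zero. Otherwise both children are live. Since $\Delta_s$ is $2\Lambda$-Lipschitz, we have $|\Delta_s(x_{b\pm})|\le4\Lambda\lambda^{t+2}$. The function $V_s-Q_a$ is at most $|\Delta_s|$ in absolute value, and it is either everywhere nonnegative or everywhere nonpositive. Its values at $x_{b+}$ and $x_{b-}$ therefore differ by at most $4\Lambda\lambda^{t+2}$, which proves \eqref{eq:gate}.

Near $x$ we have $V_s=Q_a$. Hence
\[
V_s'(x)=\beta_a+\delta\sum_{s'}P'(a,s')V_{s'}'(x),\qquad
\sigma_b(Q_a)=\beta_a+\delta\sum_{s'}P'(a,s')\sigma_b(V_{s'}).
\]
Subtracting and using \eqref{eq:gate}, we obtain
\[
|e(s)|\le\delta\sum_{s'}P'(a,s')|e(s')|+2\lambda\Lambda
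\]
whenever $b$ is not critical for $s$. By induction on $j$, every state $s$ satisfies
\[
|e(s)|\le\E_s^\pi\bigl[\delta^{\min\{\tau,j\}}|e(s_{\min\{\tau,j\}})|\bigr]+2\lambda\Lambda\sum_{i<j}\delta^i .
\]
Now let $j\to\infty$, and use $|e(s')|\le\osc_b(V_{s'})$, which holds for every $s'$.
\end{proof}

The next lemma shows that a few states make only a few scales critical along a typical word. It is important that a scale is counted once, even if it is critical for many of the states.

\begin{lemma}\label{lem:count}
Let $R$ be a set of states, $c$ a word and $W\ge0$ an integer. For $w\in\{-1,1\}^W$, let $N(w)$ be the number of $i\in\{0,\dots,W-1\}$ such that $cw_1\cdots w_i$ is critical for at least one state in $R$. Then
\[
2^{-W}\sum_w(3/2)^{N(w)}\le3^{|R|}.
\]
\end{lemma}

\begin{proof}
Let $\rho(c)$ be the number of states in $R$ for which $c$ is live, so that $\rho(c\pm)\le\rho(c)$. We prove the bound $3^{\rho(c)}$ for all $c$ by induction on $W$. The case $W=0$ is clear. If $c$ is not critical for any state in $R$, then the average is at most $(3^{\rho(c+)}+3^{\rho(c-)})/2\le3^{\rho(c)}$. Otherwise $\rho$ drops by at least one at some child, and the average is at most
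\[
\frac32\cdot\frac{3^{\rho(c)}+3^{\rho(c)-1}}{2}=3^{\rho(c)}.\qedhere
\]
\end{proof}

The play in Lemma~\ref{lem:stop} depends on $x$, while the set $R$ in Lemma~\ref{lem:count} must be fixed in advance. We remove this dependence by passing to uniformly random actions. That costs a factor of two per move, which the discount absorbs if we work with a moment of order $H'$.

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
Let $q=\lceil3H'\rceil$ and $W=20q$. Then $q\ge3$, $W\le80H'$ and $\delta^q\le e^{-3}<1/20$. Define
\[
X_t=\max_s\Bigl(2^{-t}\sum_{|c|=t}\osc_c(V_s)^q\Bigr)^{1/q}.
\]
This sequence is nonincreasing, and $X_0\le2\Lambda$. The main step is the inequality
\begin{equation}\label{eq:rec}
X_{t+W}\le\tfrac12X_t+4\lambda\Lambda H'.
\end{equation}

Fix a state $s$, a word $c$ of length $t$ and a word $w$ of length $W$. Put $b^i=cw_1\cdots w_i$ for $0\le i<W$, so that $I_{cw}\subseteq I_{b^i}\subseteq I_c$. Given a play $s_0=s,s_1,\dots$, let $\tau_i$ be the first time at which $b^i$ is critical for the current state, and set
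\[
N_d=|\{i:\tau_i\le d\}|,\qquad Z=\sup_{d\ge0}\ \delta^d\,\osc_c(V_{s_d})\,(3/2)^{N_d/q}.
\]
List the finite times $\tau_i$ in nondecreasing order. If the $j$-th of them equals $d$, then $N_d\ge j$. Consequently,
\begin{equation}\label{eq:path}
\frac1W\sum_{i<W}\delta^{\tau_i}\osc_c(V_{s_{\tau_i}})
\le\frac ZW\sum_{j\ge1}(2/3)^{j/q}
\le\frac{qZ}{W\ln(3/2)}\le\frac Z8 .
\end{equation}
Let $Y(c,w)=\max_\pi\E_s^\pi Z$, where the maximum is over all strategies. Average Lemma~\ref{lem:stop} over $b^0,\dots,b^{W-1}$, and use $\osc_{b^i}\le\osc_c$ and \eqref{eq:path}. For every regular interior point $x$ of $I_{cw}$ this gives
\[
\Bigl|V_s'(x)-\frac1W\sum_{i<W}\sigma_{b^i}(V_s)\Bigr|\le\frac18Y(c,w)+2\lambda\Lambda H'.
\]
The number subtracted from $V_s'(x)$ does not depend on $x$. Hence
\begin{equation}\label{eq:osc}
\osc_{cw}(V_s)\le\tfrac14Y(c,w)+4\lambda\Lambda H'.
\end{equation}

We next bound the $q$-th moment of $Y$. Let $\bar\E_s$ refer to the play from $s$ in which every move uses each of the two available actions with probability $1/2$. Under any strategy $\pi$, a sequence $s_0,\dots,s_d$ is at most $2^d$ times as likely as it is in this play. For fixed $c$ and $w$, the number $N_d$ is determined by $s_0,\dots,s_d$. Using Jensen's inequality and bounding the supremum in $Z^q$ by a sum, we get
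\[
Y(c,w)^q\le\max_\pi\E^\pi_sZ^q\le\sum_{d\ge0}(2\delta^q)^d\;\bar\E_s\bigl[\osc_c(V_{s_d})^q\,(3/2)^{N_d}\bigr].
\]
The law of the play on the right depends on neither $c$ nor $w$. Fix the play and $c$, and average over $w$. By Lemma~\ref{lem:count} with $R=\{s_0,\dots,s_d\}$, the average of $(3/2)^{N_d}$ is at most $3^{d+1}$. Then average over $c$, which turns $\osc_c(V_{s_d})^q$ into at most $X_t^q$. We obtain
\[
2^{-t-W}\sum_{c,w}Y(c,w)^q\le3X_t^q\sum_{d\ge0}(6\delta^q)^d\le\frac{3}{0.7}X_t^q\le(2X_t)^q .
\]
Together with \eqref{eq:osc} and Minkowski's inequality, this proves \eqref{eq:rec}.

Finally, applying \eqref{eq:rec} a total of $\lfloor n/W\rfloor$ times yields
\[
X_n\le2\Lambda\,2^{-\lfloor n/W\rfloor}+8\lambda\Lambda H'\le4\Lambda\,2^{-n/(80H')}+8\lambda\Lambda H'.
\]
If $n>80H'$, then $8\lambda H'\le n2^{-n}/10\le2^{-n/80}\le2^{-n/(80H')}$, and so $X_n\le5\Lambda\,2^{-n/(80H')}$. If $n\le80H'$, the same bound follows from $X_n\le2\Lambda$. The average in the theorem is at most $X_n$ by Jensen's inequality.
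\end{proof}

\section{Lower Bounds on the Horizon}\label{sec:lower}

We now construct a game whose value bends in every interval $I_b$ with $|b|=n$. Let $p,T\ge1$ be integers with $n=pT\ge2$, and let $k=2^p$ and $\lambda=2^{-n}$. For $1\le j\le T$ define the set of $k$ points
\[
C_j=\Bigl\{\sum_{i=(j-1)p+1}^{jp}b_i\lambda^i:\ b_i\in\{-1,1\}\Bigr\}.
\]

\begin{definition}
The deterministic game $G(k,T,\gamma)$ has discount factor $\gamma$ and the following states.
\begin{itemize}
\item A sink, whose only action is a loop with reward $0$.
\item States $u_0^+$ and $u_0^-$. Each has one action, which leads to the sink. Its reward is $x$ at $u_0^+$ and $0$ at $u_0^-$. These two states and the sink belong to player~1.
\item For $1\le j\le T$ and $\xi\in C_j$, a state $g_{j,\xi}^+$ of player~1 and a state $g_{j,\xi}^-$ of player~2. Each has one action leading to $u_{j-1}^+$ with reward $-\gamma^{2j-1}\xi/2$, and one leading to $u_{j-1}^-$ with reward $\gamma^{2j-1}\xi/2$.
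\item For $1\le j\le T$, a state $u_j^+$ of player~2 and a state $u_j^-$ of player~1. For every $\xi\in C_j$, the state $u_j^\pm$ has an action leading to $g_{j,\xi}^\pm$ with reward $0$.
\end{itemize}
\end{definition}

The game has $6kT+3$ actions, and at most $k$ at each state. Only one of its rewards depends on $x$. Let $f(x)$ be the value of $u_T^+$.

\begin{lemma}\label{lem:fold}
If $|b|=n$ and $x\in I_b$, then $f(x)=\gamma^{2T}(x+|x-x_b|)/2$.
\end{lemma}

\begin{proof}
Let $y_0=x$ and $y_j=\min_{\xi\in C_j}|y_{j-1}-\xi|$. We first show that $u_j^\pm$ has value $\gamma^{2j}(x\pm y_j)/2$. This holds for $j=0$. If it holds for $j-1$, then the two actions of $g_{j,\xi}^\pm$ are worth
\[
\gamma^{2j-1}\bigl(x+(y_{j-1}-\xi)\bigr)/2\qquad\text{and}\qquad\gamma^{2j-1}\bigl(x-(y_{j-1}-\xi)\bigr)/2 .
\]
So $g_{j,\xi}^\pm$ has value $\gamma^{2j-1}(x\pm|y_{j-1}-\xi|)/2$. The owners of $u_j^+$ and $u_j^-$ both choose $\xi$ to minimize $|y_{j-1}-\xi|$, which gives the claim for $j$.

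Let $b(j)$ be the prefix of $b$ of length $jp$. Suppose that $y_{j-1}=\zeta\,(x-x_{b(j-1)})$ for a sign $\zeta$, as is the case for $j=1$. The point $\xi=\zeta\,(x_{b(j)}-x_{b(j-1)})$ belongs to $C_j$, and
\[
|y_{j-1}-\xi|=|x-x_{b(j)}|\le2\lambda^{jp+1}\le\lambda^{jp}/2 .
\]
Two points of $C_j$ whose digits first differ at position $i$ are at distance at least $2\lambda^i-2\lambda^{i+1}/(1-\lambda)\ge\frac43\lambda^{jp}$. Hence $\xi$ is the point of $C_j$ nearest to $y_{j-1}$, and $y_j=|x-x_{b(j)}|$. By induction, $y_T=|x-x_b|$.
\end{proof}

Comparing this lemma with Theorem~\ref{thm:reg} gives a trade-off between horizon and distortion. It applies even if only one reward varies, only one value is reproduced, and a small error is allowed.

\begin{theorem}\label{thm:trade}
Suppose that a $D$-family with horizon $H'$ has a state $s$ such that $|V_s(x)-f(x)|\le\gamma^{2T}\lambda^{n+1}/4$ for all $x\in[-1,1]$. Then
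\begin{equation}\label{eq:trade1}
D\ge\frac{\gamma^{2T}\,2^{n/(80H')}}{10H'}.
\end{equation}
In particular, if $H=1/(1-\gamma)\ge2$ and $H'\le(H\log k)/640$, then
\begin{equation}\label{eq:trade2}
D\ge\frac{2^{n/(160H')}}{10H'}\ge\frac{2^{4T/H}}{10H'}.
\end{equation}
\end{theorem}

\begin{proof}
Let $|b|=n$. By Lemma~\ref{lem:fold}, $f$ has slope $0$ on the left half of $I_b$ and slope $\gamma^{2T}$ on the right half. Each half has length $2\lambda^{n+1}$, so the secant slopes of $V_s$ and $f$ across it differ by at most $\gamma^{2T}/4$. Hence $\osc_b(V_s)\ge\gamma^{2T}/2$ for every such $b$, and Theorem~\ref{thm:reg} gives \eqref{eq:trade1}.

Under the additional assumptions we have $4T/H\le n/(160H')$, and $\gamma^{2T}\ge2^{-4T/H}$ by \eqref{eq:elem}. Substituting into \eqref{eq:trade1} gives \eqref{eq:trade2}.
\end{proof}

\begin{remark}
The theorem also covers transformations that branch on $x$. Split $[-1,1]$ into $K\le2^{n-1}$ intervals, and allow a different $D$-family with horizon $H'$ on each. At most $K-1$ of the intervals $I_b$ with $|b|=n$ are cut, so one family serves at least a fraction $1/(2K)$ of them. Thus \eqref{eq:trade1} and \eqref{eq:trade2} hold with $2KD$ in place of $D$.
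\end{remark}

Our next theorem is the main result of the paper.

\begin{theorem}\label{thm:main}
Let $0<\varepsilon<1$, let $m$ be sufficiently large in terms of $\varepsilon$, and let $2\le H\le m^{1-\varepsilon}$. There is a deterministic 2-TBSG with at most $m$ actions and horizon $H$ that has the following property for every $\kappa\ge2$. If a simulation of it has at most $\kappa$ actions per state and distortion at most $2^{m^{\varepsilon/3}}$, then its horizon satisfies
\[
H'\ge\frac{\varepsilon}{2560}\cdot\frac{H\log m}{\lceil\log\kappa\rceil},
\]
whatever its number of states.
\end{theorem}

\begin{proof}
Let $k$ be the power of two with $m^{\varepsilon/2}\le k<2m^{\varepsilon/2}$, and let $T=\lfloor(m-3)/(6k)\rfloor$. For large $m$ we have $T\ge m^{1-\varepsilon/2}/13$, and so $4T/H\ge\frac4{13}m^{\varepsilon/2}$. Take the game $G(k,T,1-1/H)$.

Suppose that a simulation with distortion $D$ violates the bound on $H'$. Compose it with the simulation of Theorem~\ref{thm:upper}. The result is a two-action simulation with distortion at most $2D$ and horizon
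\[
H''\le2H'\lceil\log\kappa\rceil<\frac{\varepsilon H\log m}{1280}\le\frac{H\log k}{640}.
\]
When only $x$ varies, it is a $2D$-family whose value at $u_T^+$ is $f(x)$. For large $m$ we have $10H''\le m$, so \eqref{eq:trade2} gives $D\ge2^{(4/13)m^{\varepsilon/2}}/(2m)$. This exceeds $2^{m^{\varepsilon/3}}$ for large $m$.
\end{proof}

We have not optimized the constant in Theorem~\ref{thm:main}. For simulations of bounded distortion, a different argument finds the exact threshold. It measures the sensitivity to single rewards, in the spirit of the bound of \cite{khrapchenko} for Boolean formulas.

\begin{theorem}\label{thm:exact}
Fix an integer $k\ge2$ and numbers $1/k<\gamma<1$ and $0<\delta<\gamma^{1/\log k}$. There are $\eta>0$ and deterministic MDPs with discount factor $\gamma$, at most $k$ actions per state and arbitrarily large $m$, for which every two-action simulation with discount factor $\delta$ has distortion $\Omega(m^\eta)$.
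\end{theorem}

\begin{proof}
Take a complete $k$-ary tree of depth $T$, regard its edges as actions, and merge its leaves into one sink with a loop. Then $m\le2k^T$. Give the $k^T$ last edges the rewards $z=(z_i)$, and give all other actions the reward $0$. The root has value $\gamma^{T-1}\max_iz_i$.

By the assumptions, we can choose $\theta\in(0,1)$ with $\log(1/\gamma)/\log k<\theta<\log(1/\delta)$. Let $\|\cdot\|$ be the $\ell_{1/\theta}$ norm. In a two-action simulation, let $d_s\in\R^{k^T}$ have as its $i$-th entry the change in the value of $s$ when $z$ goes from $0$ to the $i$-th unit vector. Define $d_a$ in the same way for the worth of action $a$, that is, its reward plus the discounted expected value of the next state. Let $X=\max_s\|d_s\|$.

Since $\|\cdot\|\le\|\cdot\|_1$, we have $\|d_a\|\le D+\delta X$. If $a,a'$ are the actions of $s$, then $|d_s(i)|\le\max\{|d_a(i)|,|d_{a'}(i)|\}$ for every $i$. Hence $X\le2^\theta(D+\delta X)$. The root gives $X\ge\gamma^{T}k^{\theta T}$. Therefore
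\[
D\ge(2^{-\theta}-\delta)\,(k^T)^\eta,\qquad\eta=\theta-\frac{\log(1/\gamma)}{\log k},
\]
and both $2^{-\theta}-\delta$ and $\eta$ are positive.
\end{proof}

\begin{remark}
If $k$ is a power of two, Theorem~\ref{thm:upper} attains $\delta=\gamma^{1/\log k}$ with distortion at most $1/\gamma$. So the threshold in Theorem~\ref{thm:exact} is exact for such $k$.
\end{remark}

\section{Necessity of the Restrictions}\label{sec:limits}

Theorem~\ref{thm:main} bounds the distortion, assumes that $H$ is smaller than $m$, and uses a game in which both players move. In this section we explain each of these points by a construction.

A \emph{circuit} is an acyclic network of gates, each of which computes a function of $r$. A gate computes $\max\{f_1,f_2\}$, $\min\{f_1,f_2\}$ or $\varphi(r)+\mu_1f_1+\mu_2f_2$. Here $f_1,f_2$ are earlier gates, $\varphi$ is a linear form, $\mu_1,\mu_2\ge0$ and $\mu_1+\mu_2\le1$. A term with $\mu_i=0$ is omitted, and gates without predecessors have depth $0$. The \emph{weight} of the circuit is the largest $\ell_1$ norm of its forms $\varphi$.

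\begin{lemma}\label{lem:circuit}
Suppose that every $v_r(s)$, $s\in\cS$, is computed by a gate of a circuit with $N$ gates, depth $h$ and weight $D_0$. Then for every $H'\ge2$ the game has a two-action simulation with horizon $H'$, at most $N+l+1$ states and distortion at most $D_0\,4^{(h+1)/H'}$.
\end{lemma}

\begin{proof}
Let $\delta=1-1/H'$, and let $h(g)$ be the depth of gate $g$. For each $s\in\cS$, add a gate named $s$ that copies $v_r(s)$, and set $h(s)=h+1$. The states are the gates and a sink with two loops of reward $0$. To \emph{pass} from $g$ to a predecessor $g'$ means to move to $g'$ with probability $\delta^{h(g)-h(g')-1}$, and to the sink otherwise.

A maximum gate belongs to player~1 and a minimum gate to player~2. Its two actions have reward $0$ and pass to its two predecessors. A gate $g$ of the third kind has two identical actions with reward $\delta^{h(g)-h-1}\varphi(r)$. They pass to $f_i$ with probability $\mu_i$ and move to the sink with the remaining probability. By induction, state $g$ has value $\delta^{h(g)-h-1}g(r)$, which is $v_r(s)$ for $g=s$. The distortion is at most $D_0\delta^{-h-1}$, and \eqref{eq:elem} completes the proof.
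\end{proof}

\begin{proposition}\label{prop:limits}
The following two-action simulations exist.
\begin{enumerate}
\item For every $H'\ge2$, the game $G(k,T,\gamma)$ has one with horizon $H'$, $\mathcal{O}(kT)$ states and distortion at most $H\,2^{10n/H'}$.
\item Every 2-TBSG with $m\ge2$ has one with horizon $m$ and distortion at most $4H$, possibly with exponentially many states.
\item Every deterministic MDP with $m\ge4$ has one with horizon $\log m$, $m^{\mathcal{O}(1)}$ states and distortion $Hm^{\mathcal{O}(1)}$.
\end{enumerate}
\end{proposition}

\begin{proof}
In each case we give a circuit and apply Lemma~\ref{lem:circuit}.

For item (1), the sink has value $H$ times the reward of its loop, and the rest of the game is acyclic. Its backward induction is a circuit with $\mathcal{O}(kT)$ gates, weight $H$ and depth at most $1+(p+3)T\le4n+1$. Since $n\ge2$, we have $2(4n+2)\le10n$.

For item (2), use $v_r(s)=\max_{\pi_1}\min_{\pi_2}v^{\pi_1,\pi_2}(s)$. Each $v^\pi(s)$ is a linear form in $r$ with $\ell_1$ norm $H$. Player $i$ has at most $2^{|\cA_i|-|\cS_i|}$ strategies, so depth $m-l\le m-1$ suffices.

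For item (3), we use repeated squaring. Suppose that $1\le i\le l$ and that some walk of exactly $i$ steps leads from $s$ to $t$. Let $F_i(s,t)$ be $2lH/i$ times the largest discounted reward of such a walk. All maxima below range over the terms that are defined, and this set of terms does not depend on $r$. The function $F_1(s,t)$ is a maximum of forms $2lHr_a$. For $i\ge2$ and $j=\lceil i/2\rceil$,
\[
F_i(s,t)=\max_u\Bigl\{\frac ji\,F_j(s,u)+\gamma^j\,\frac{i-j}{i}\,F_{i-j}(u,t)\Bigr\}.
\]
Moreover,
\[
v_r(s)=\max_{t,\ j\le l}\Bigl\{\frac1{2H}\,F_l(s,t)+\frac{\gamma^l\,j}{2lH(1-\gamma^j)}\,F_j(t,t)\Bigr\}.
\]
Indeed, each term is the reward of a play that takes $l$ steps and then repeats a closed walk of length $j$, and the play of an optimal strategy has this form. Both coefficients in the last formula are at most $1/2$. We obtain a circuit of polynomial size, weight $2lH$ and depth $\mathcal{O}(\log^2m)$.
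\end{proof}

\begin{remark}
By item (1), a bound on the distortion is needed for our game, and the exponent $n/H'$ in \eqref{eq:trade2} is correct up to a constant factor. By item (2), the conclusion of Theorem~\ref{thm:main} fails for $H\ge m$ when $m$ is large. By item (3), if $H$ grows with $m$, then no deterministic MDP can replace the game in Theorem~\ref{thm:main}.
\end{remark}

\section{Conclusion}

We have studied how far the two-action transformation of \cite{jwy} can be improved among simulations, which preserve values and are affine in the rewards. When every state has at least two actions, the number of states can be lowered to $m-l$ and no further. The horizon $\mathcal{O}(H\log m)$ is optimal up to a constant depending on $\varepsilon$, when $2\le H\le m^{1-\varepsilon}$ and the distortion is at most $2^{m^{\varepsilon/3}}$. Two cases remain open. We do not know whether the same lower bound holds for stochastic MDPs, whose values are convex in the rewards and so cannot bend sharply in many places along a line. We also do not know whether a polynomial bound on the number of states can replace the bound on the distortion, which would require a different hard game.

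\end{document}
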